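# A Square-Root Law for Offline Domain Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline domain randomization (ODR) fits a distribution over simulator parameters to real data and trains a policy on the result. Existing consistency guarantees concern a single real system, for which the fitted distribution collapses to a point. We study a population of real systems, where the spread of the distribution has to be learned. Single transitions then no longer suffice, and we determine how many transitions must come from the same system. For horizon $H$ and a regular simulator with $d$ parameters, the worst-case answer is $\sqrt{dH}$, up to a factor $\sqrt{\log H}$. Above this threshold, maximum likelihood on groups of transitions yields a near-optimal history-dependent policy for every reward function, with no identifiability or separation assumption. Below it, every method can suffer a sim-to-real gap of order $H$, even with unlimited data. The worst-case number of groups needed is $\exp(\widetilde\Theta(\sqrt{dH}))$. Up to logarithms, the same law holds for ordinary short episodes under a positivity condition. For an arbitrary class of $M$ simulators, with no regularity at all, groups of size $\sqrt H\,\mathrm{polylog}(MH)$ suffice.

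## 1 Introduction

Reinforcement learning (RL) needs more interaction than most physical systems can provide, so policies are usually trained in simulation. *Domain randomization* (DR) prepares a policy for deployment by drawing new simulator parameters for each training episode. A policy with memory then learns to recognize the system it controls and adapt to it. The randomization distribution decides which adaptations are learned.

*Offline domain randomization* (ODR) estimates this distribution from real transitions (Tiboni et al., 2023). Fickinger, Bendahi and Russell (2025) formulated ODR as maximum likelihood and proved consistency when there is one real system and an identifiability condition holds. Their limit is a point mass, so in that setting ODR eventually does what system identification does. A distribution remains necessary in the limit when the real world itself varies, as with a fleet of robots or a stream of payloads.

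In this regime, fitting and training do not match. The ODR likelihood draws a new parameter for every *transition*, whereas training keeps one parameter for a whole *episode*. If the dynamics are affine in the parameter, for example, the likelihood sees only the mean of the population. Fitting whole episodes removes the mismatch, but the direct way of transferring such a fit to other policies costs a factor exponential in $H$. This raises two questions: (i) how many transitions from one system must be fitted jointly, and (ii) how much data is then needed for a small sim-to-real gap?

**Our Contributions:**

- **The square-root law (Section 4).** Consider a simulator class of bracketing size $M$ with overlapping kernels. Two randomization distributions that agree on $O(\sqrt{H\log(MH/\epsilon)})$ transitions agree to within $\epsilon$ on every $H$-step policy. The state and action spaces are arbitrary.
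- **Matching guarantees for ODR (Section 5).** We bound the sim-to-real gap of grouped maximum likelihood. For $d$-parameter simulators and fixed accuracy, both the group size and the logarithm of the sample size are optimal up to $\sqrt{\log H}$.
- **Relaxations (Section 6).** We extend the law to consecutive transitions, to simulators with no overlap, and to latent MDPs whose components are unknown.

## 2 Related Works

**Domain randomization.** Chen et al. (2022) model DR as a latent MDP and bound its gap without offline data. Fujinami et al. (2025) study data-driven randomization for linear quadratic control. Like Fickinger et al. (2025), both consider one real system. Simchowitz et al. (2021) bound the effect of a wrong prior by its total variation distance from the true prior. In our results the two priors may be mutually singular.

**Mixtures and latent MDPs.** A mixture of $M$ unknown distributions is identified by groups of $2M-1$ samples, and this is tight (Rabani et al., 2014; Vandermeulen and Scott, 2019). Building on Chen and Moitra (2019), Kwon et al. (2023) control all history-dependent policies in reward-mixing MDPs by matching moments of degree $\min\{2M-1,H\}$. Kwon et al. (2024) obtain an exponent $O(M)$ for online learning in general latent MDPs. These are the closest results for adaptive policies. They give no saving once $M\ge H$, and in particular none for a continuous parameter. At fixed accuracy, we reduce the degree to $\widetilde O(\sqrt H)$ with polylogarithmic dependence on $M$. We do not treat online exploration.

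**Square-root phenomena.** Tian et al. (2017) and Vinayak et al. (2019) recover a population of coin biases to Wasserstein error $O(1/k)$ from $k$ flips per coin. For biases bounded away from $0$ and $1$, this already shows that about $\sqrt H$ flips determine $H$ flips. The same square root governs approximate inclusion–exclusion (Linial and Nisan, 1990). For deterministic simulators and fixed accuracy, degree $O(\sqrt{H\log M})$ follows from quantum speedups of decision trees (Lin and Lin, 2016; Beigi and Taghavi, 2020). Our results cover general stochastic simulators under adaptive control. The use of the maximum modulus principle follows Borwein and Erdélyi (1997) and Polyanskiy et al. (2017). Other borrowed tools are credited where they appear.

## 3 Problem Setup and Grouped ODR Formulation

**Episodic MDPs.** The simulators $\{\mathcal M_\xi:\xi\in\Xi\}$ share standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, a reward function with values in $[0,1]$, a horizon $H\ge2$ and an initial state $s_1$. We write $z=(s,a)$ for a state–action pair and $x$ for the next state. Simulator $\xi$ has a jointly measurable transition density $p_\xi(x\mid z)$ with respect to a $\sigma$-finite measure $\lambda$. Policies may be randomized and history-dependent, and $V_\xi^\pi$ denotes the expected return of $\pi$ in $\mathcal M_\xi$.

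**Sim-to-real Transfer Problem.** The real world is an unknown distribution $\nu^\star$ on $\Xi$. Each deployment draws a hidden $\xi\sim\nu^\star$ and keeps it for $H$ steps. With $V_\nu^\pi=\int V_\xi^\pi\,\nu(d\xi)$, define
$$\mathrm{Gap}(\pi)=\sup_{\pi'}V^{\pi'}_{\nu^\star}-V^\pi_{\nu^\star}.$$
When $\nu^\star$ is a point mass, this is the gap of Fickinger et al. (2025).

**Grouped Offline Domain Randomization.** The data consist of $N$ independent groups of $k$ transitions. Each group draws one hidden $\xi\sim\nu^\star$. It then draws $z_1,\dots,z_k$ independently from a distribution $\mu$, and draws $x_t\sim p_\xi(\cdot\mid z_t)$ independently for each $t$. Let $Q_\nu$ be the law of a group when $\xi\sim\nu$.

Let $\mathcal F$ be any family of distributions on $\Xi$ that contains $\nu^\star$, possibly the family of all distributions. Grouped ODR computes
$$\widehat\nu\in\arg\max_{\nu\in\mathcal F}\sum_{i=1}^N\log\int\prod_{t=1}^kp_\xi(x_{i,t}\mid z_{i,t})\,\nu(d\xi),\qquad \widehat\pi\in\arg\max_\pi V^\pi_{\widehat\nu}.$$
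The usual ODR objective is the case $k=1$. We only use the fact that $\widehat\nu$ has likelihood at least that of $\nu^\star$.

**Experiments.** An *$n$-query experiment* is a randomized procedure that faces a fixed hidden $\xi$. It adaptively chooses at most $n$ pairs $z$ and receives a fresh draw from $p_\xi(\cdot\mid z)$ for each. Let $D_n(\nu,\nu')$ be the supremum, over such experiments, of the $L^1$ distance between the transcript laws under $\xi\sim\nu$ and $\xi\sim\nu'$.

Running a policy is an $H$-query experiment, and returns lie in $[0,H]$. Hence $|V_\nu^\pi-V_{\nu'}^\pi|\le \frac H2D_H(\nu,\nu')$, and for every reward function
$$\mathrm{Gap}(\widehat\pi)\le H\,D_H(\widehat\nu,\nu^\star).\tag{1}$$

## 4 The Square-Root Law

### 4.1 Technical Assumptions

The first assumption measures the size of the simulator class.

**Assumption 1 (Bracketing).** *There are a partition of $\Xi$ into nonempty sets $\Xi_1,\dots,\Xi_M$ and measurable functions $U_1,\dots,U_M$ such that $p_\xi\le U_j$ for $\xi\in\Xi_j$, and $\int U_j(x\mid z)\,\lambda(dx)\le1+1/H$ for all $z$.*

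A finite class satisfies this with $M=|\Xi|$. Suppose instead that $\Xi\subset\mathbb R^d$ lies in a ball of radius $R$ and that $\log p_\xi(x\mid z)$ is $\Lambda$-Lipschitz in $\xi$. A net $\{\xi_j\}$ of radius $1/(2\Lambda H)$, with $U_j=e^{1/(2H)}p_{\xi_j}$, gives $\log M\le d\log(1+4R\Lambda H)$.

**Assumption 2 (Overlap).** *For some $B\ge1$ and all $\xi,\xi',z$,*
$$\int \frac{p_\xi(x\mid z)^2}{p_{\xi'}(x\mid z)}\,\lambda(dx)\le B.$$

This holds with $B=K/c$ when $c\le p_\xi\le K$. Thus, on a compact parameter set, the boundedness, positivity and Lipschitz conditions of Fickinger et al. (2025) imply both assumptions. Their identifiability condition is not needed. Assumption 2 also holds for Gaussian transition noise with a common nonsingular covariance and bounded differences between means.

### 4.2 Notation

For $\epsilon\in(0,1]$, put
$$L=\log(2MH/\epsilon).$$
Define reference kernels $r_j=U_j/\int U_j\,d\lambda$. Then $p_\xi\le(1+1/H)r_j$ for $\xi\in\Xi_j$. Together with Assumption 2, this gives $\int p_\xi^2/r_j\,d\lambda\le2B$ for every $\xi\in\Xi$ and every $j$.

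Fix $\nu$ and $\nu'$, and set $\delta=\nu-\nu'$. Fix also an experiment that makes exactly $H$ queries $z_t$, with answers $x_t$. We write $\mathbb P_j$ and $\mathbb E_j$ when the answers are drawn from $r_j$. Suppressing $j$ in the first two symbols, let
$$y_t(\xi)=\frac{p_\xi(x_t\mid z_t)}{r_j(x_t\mid z_t)},\qquad u_t=y_t-1,\qquad F_j(\zeta)=\int\prod_{t=1}^H\bigl(1+\zeta u_t(\xi)\bigr)\,\delta(d\xi).$$
Thus $F_j$ is a random polynomial in $\zeta\in\mathbb C$. Under $\mathbb P_j$, conditionally on the past and on $z_t$, each $u_t(\xi)$ has mean zero and second moment at most $2B$.

### 4.3 Main Theorem

**Theorem 1 (Square-Root Law).** *Under Assumptions 1 and 2, let $k=\lceil5000\sqrt{BHL}\,\rceil$. For all distributions $\nu,\nu'$ on $\Xi$,*
$$D_k(\nu,\nu')\le\epsilon\,(24H)^{-k}\quad\Longrightarrow\quad D_H(\nu,\nu')\le\epsilon.$$

For a Lipschitz $d$-parameter simulator, $k=O(\sqrt{dH\log(H/\epsilon)})$, whatever the sizes of $\mathcal S$ and $\mathcal A$. A distribution that reproduces the statistics of this many transitions predicts the outcome of every $H$-step policy. This holds even when $k$ transitions reveal almost nothing about the system that produced them.

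The proof uses four lemmas, proved in Appendix A. The first reduces the theorem to one value of each polynomial.

**Lemma 1 (Reduction).** *The $L^1$ distance between the transcript laws under $\nu$ and $\nu'$ is at most $\sum_j\mathbb E_j\min\{|F_j(1)|,2e\}$.*

Agreement on $k$ queries controls the first $k$ coefficients of $F_j$, and hence its values near zero.

**Lemma 2 (Smallness Near Zero).** *Let $k<H$ and $\rho=e^{-3}\sqrt{k/(BH)}$, and suppose $D_k(\nu,\nu')\le(24H)^{-k}$. With $\mathbb P_j$-probability at least $1-2e^{-k}$, we have $|F_j(\zeta)|\le e^{-k}$ for all $|\zeta|\le\rho$.*

To carry this bound to $\zeta=1$, we need a region in which $F_j$ does not grow exponentially in $H$. On the real segment $[0,1]$, such control comes from the martingale property.

**Lemma 3 (Envelope).** *With $\mathbb P_j$-probability at least $1-e^{-3L}$, we have $\prod_t(1+\theta u_t(\xi))\le e^{5L}$ for all $\xi\in\Xi$ and $\theta\in[0,1]$.*

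The key step extends this control to a right-angled sector in the variable $w=1/\zeta$. The right angle is what produces the exponent $1/2$.

**Lemma 4 (Sector Inequality).** *If $|\operatorname{Im}w|\le\operatorname{Re}w-0.95$ and $u\ge-1$ is real, then*
$$\Bigl|1+\frac uw\Bigr|\le\Bigl(1+\frac{u}{20|w|^2}\Bigr)^{20\operatorname{Re}w}.$$

*Proof of Theorem 1.* If $k\ge H$, then $D_H\le D_k\le\epsilon$. Assume $k<H$. Since $k^2\ge5000^2HL$, we have $k\ge3L$.

Fix $j$ and a transcript on which the conclusions of Lemmas 2 and 3 hold. The remaining transcripts have probability at most $3e^{-3L}$. Consider the compact region
$$\Omega=\{w:\ |\operatorname{Im}w|\le\operatorname{Re}w-0.95,\ |w|\le1/\rho\},$$
which contains $1$. The function
$$G(w)=F_j(1/w)\exp\bigl(-100Lw+k\rho^2(w-0.95)^2\bigr)$$
is holomorphic in a neighborhood of $\Omega$.

On the two straight sides of $\Omega$, we have $\operatorname{Re}[(w-0.95)^2]=0$. Lemma 4, followed by Lemma 3 with $\theta=1/(20|w|^2)\le1$, gives $|F_j(1/w)|\le2e^{100L\operatorname{Re}w}$. So $|G|\le2$ there.

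On the circular side, $|F_j(1/w)|\le e^{-k}$ and $\operatorname{Re}[(w-0.95)^2]\le\rho^{-2}$. So $|G|\le1$ there.

The maximum modulus principle gives $|G(1)|\le2$. Therefore
$$|F_j(1)|\le2\exp\Bigl(100L-\frac{k^2}{400e^6BH}\Bigr)\le2e^{-3L}.$$
By Lemma 1, the $L^1$ distance is at most $M(2+6e)e^{-3L}$. This is at most $\epsilon$, because $Me^{-L}\le\epsilon/4$ and $e^{-2L}\le1/16$. The experiment was arbitrary. ∎

## 5 The Sim-to-Real Gap of Grouped ODR

### 5.1 Additional Assumption

To pass from offline groups to adaptive queries, the data must cover the state–action pairs.

**Assumption 3 (Coverage).** *$\mathcal S$ and $\mathcal A$ are finite, and $\mu(z)\ge\mu_0>0$ for all $z$.*

For finite spaces we take $\lambda$ to be counting measure.

### 5.2 Main Result

**Theorem 2 (Finite-Sample Gap).** *Under Assumptions 1–3, let $k$ be as in Theorem 1 and let $\eta\in(0,1)$. If*
$$N\ge\frac{8}{\eta\epsilon^2}\Bigl(\frac{24H}{\mu_0^2}\Bigr)^{2k},$$
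*then with probability at least $1-\eta$ we have $D_H(\widehat\nu,\nu^\star)\le\epsilon$. On this event, $\mathrm{Gap}(\widehat\pi)\le\epsilon H$ simultaneously for all reward functions.*

*Proof.* Let $\widehat Q$ be the empirical law of the groups. A group takes at most $(|\mathcal S|^2|\mathcal A|)^k\le\mu_0^{-2k}$ values, so $\mathbb E\,\chi^2(\widehat Q\|Q_{\nu^\star})\le\mu_0^{-2k}/N$. The likelihood inequality gives
$$\mathrm{KL}(\widehat Q\|Q_{\widehat\nu})\le\mathrm{KL}(\widehat Q\|Q_{\nu^\star})\le\chi^2(\widehat Q\|Q_{\nu^\star}).$$
By the inequalities of Markov and Pinsker, with probability at least $1-\eta$,
$$\|Q_{\widehat\nu}-Q_{\nu^\star}\|_1\le\mu_0^{-k}\sqrt{8/(N\eta)}.$$

Now condition on the internal randomness of an experiment with exactly $k$ queries. Each transcript consistent with its choices has probability
$$\int\prod_tp_\xi(x_t\mid z_t)\,\nu(d\xi)=\frac{Q_\nu(z_{1:k},x_{1:k})}{\prod_t\mu(z_t)}.$$
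Hence $D_k(\widehat\nu,\nu^\star)\le\mu_0^{-k}\|Q_{\widehat\nu}-Q_{\nu^\star}\|_1\le\epsilon(24H)^{-k}$. Theorem 1 and (1) finish the proof. ∎

### 5.3 Matching Lower Bounds

Fix $\epsilon$, $\eta$ and $B$, and suppose $\log M=O(d\log H)$ and $\mu_0\ge H^{-O(1)}$. Theorem 2 then needs
$$k=O\bigl(\sqrt{dH\log H}\bigr),\qquad\log N=O\bigl(\sqrt{dH}\,\log^{3/2}H\bigr).$$
Neither bound can be improved by more than a factor of order $\sqrt{\log H}$.

**Theorem 3 (Necessity).** *There are universal constants $c_0,C_0>0$ with the following property. For all $d\ge1$ and $H\ge C_0d$, there is a finite simulator class with $d+1$ parameters, four states, $d+2$ actions, $B=3$ and $M\le H^d$, together with two populations $\nu_+$ and $\nu_-$, such that every algorithm mapping data to a policy satisfies both statements below.*

1. *If $k\le c_0\sqrt{dH}$, then for every $N$ and $\mu$, the expected gap is at least $H/10$ under $\nu_+$ or under $\nu_-$. This remains true if each group is collected by an adaptive $k$-query experiment.*
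2. *For some $\mu$ with $\mu_0\ge1/(2dH)$, every $k\le H$ and every $N\le\exp(c_0\sqrt{dH}\log H)$, the expected gap is at least $H/20$ under $\nu_+$ or under $\nu_-$.*

The proof is in Appendix B. The obstruction comes from variation between systems. If $\nu^\star$ is a point mass and Assumption 3 holds, then $Q_\nu=Q_{\nu^\star}$ with $k=2$ already forces every $p_\xi(x\mid z)$ to have the correct mean and zero variance under $\nu$.

## 6 Assumptions: Practicality and Relaxations

### 6.1 The Independent Sampling Assumption

Logs often contain consecutive transitions, so the visited states depend on the hidden parameter. Some connectivity is then necessary, since a short episode says nothing about states it cannot reach. Positivity is enough, and the episode length does not depend on the number of states or on how small their probabilities are.

**Theorem 4 (Short Episodes).** *Let $\mathcal S$ and $\mathcal A$ be finite, let Assumption 1 hold, and let $L\le H$. Suppose $0<c\le p_\xi\le Bp_{\xi'}$ for all $\xi,\xi'$. Fix a behavior policy that always gives each action probability at least $b>0$, and let $Q^{(n)}_\nu$ be the law of its first $n$ transitions from $s_1$. There are constants $C_B,C_B'$, depending only on $B$, such that for*
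$$n=\bigl\lceil C_B\sqrt{HL}\,\log(H/\epsilon)\bigr\rceil,$$
*the bound $\|Q_\nu^{(n)}-Q^{(n)}_{\nu'}\|_1\le\epsilon(bc/C_B')^n$ implies that every policy has $H$-step trajectory laws under $\nu$ and $\nu'$ within $\epsilon$ in $L^1$.*

The proof is in Appendix C.1. An episode takes at most $(bc)^{-n}$ values. The argument of Theorem 2 therefore shows that maximum likelihood on $(C'_B/(bc))^{O(n)}/(\eta\epsilon^2)$ short episodes has gap at most $\epsilon H$ with probability at least $1-\eta$.

### 6.2 The Overlap Assumption

Assumption 2 fails for deterministic dynamics, and whenever an event is possible under one parameter but impossible under another. For finite classes it can be removed.

**Theorem 5 (Arbitrary Simulators).** *Let $\mathcal S$ and $\mathcal A$ be finite, and let $\Xi$ index any $M$ transition kernels. There is a universal constant $C$ such that the implication of Theorem 1 holds with $k=\lceil C\sqrt H\,L^{10}\rceil$.*

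The proof, in Appendix C.2, uses a different argument. We have not optimized the power of $L$.

### 6.3 The Known-Class Assumption

The value of $k$ in Theorem 5 depends on the kernels only through their number, so they need not be known.

**Corollary 1.** *Suppose Assumption 3 holds and $\nu^\star$ is a mixture of $M$ unknown kernels. Let $\mathcal F$ be the family of all such mixtures. Then Theorem 2 holds with $k=\lceil C\sqrt H\log^{10}(4MH/\epsilon)\rceil$.*

*Proof.* Repeat the proof of Theorem 2. In the last step, apply Theorem 5 to the at most $2M$ kernels that appear in $\widehat\nu$ and $\nu^\star$. ∎

For uniform $\mu$ and $M,1/\epsilon\le\mathrm{poly}(H)$, every latent MDP is therefore learnable from $(|\mathcal S||\mathcal A|H)^{\widetilde O(\sqrt H)}$ groups.

## 7 Conclusion

When real systems vary, fitting individual transitions does not in general determine a useful randomization distribution. Fitting about $\sqrt{dH}$ transitions per system does, and no method can manage with substantially fewer. These guarantees assume that $\mathcal F$ contains the population, and they do not address the computational cost of fitting or training. The sample size is subexponential in the horizon but still large. Theorem 3 shows that polynomial sample sizes require further assumptions on the population or on the data. The remaining logarithmic factors are open.

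## A Omitted Proofs in Section 4

*Proof of Lemma 1.* The experiment's choices contribute the same factors under every kernel. So, with respect to a common measure, a transcript $\tau$ has density $p_\xi(\tau)=\prod_tp_\xi(x_t\mid z_t)$ under $\xi$, and density $r_j(\tau)=\prod_tr_j(x_t\mid z_t)$ under $\mathbb P_j$.

Let $j(\tau)$ be the first index maximizing $r_j(\tau)$. For every $\xi$,
$$p_\xi(\tau)\le(1+1/H)^Hr_{j(\tau)}(\tau)\le e\,r_{j(\tau)}(\tau).\tag{2}$$
The $L^1$ distance therefore equals $\sum_j\mathbb E_j[\,|F_j(1)|\mathbf 1\{j(\tau)=j\}]$. By (2), $|F_j(1)|\le2e$ whenever $j(\tau)=j$. ∎

*Proof of Lemma 2.* Write $F_j(\zeta)=\sum_if_i\zeta^i$, where $f_i=\sum_{|T|=i}\int\prod_{t\in T}u_t\,d\delta$ and $T$ ranges over subsets of $[H]$.

For $|T|\le k$, modify the experiment as follows. Send the queries at times in $T$ to the hidden system, and answer all other queries by sampling from $r_j$. This is a $k$-query experiment whose transcript has density $\prod_{t\in T}y_t(\xi)$ with respect to $\mathbb P_j$. Thus
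$$\mathbb E_j\Bigl|\int\prod_{t\in T}y_t\,d\delta\Bigr|\le D_k(\nu,\nu').\tag{3}$$
Expanding $u_t=y_t-1$ gives
$$\sum_{i\le k}\mathbb E_j|f_i|\le\sum_{i\le k}\binom Hi2^iD_k\le(2H+1)^k(24H)^{-k}\le e^{-2k}.$$

For the remaining coefficients, take $|\zeta|=R:=\sqrt{k/(BH)}$. The conditional mean of $|1+\zeta u_t|^2$ is at most $1+2BR^2$. By Cauchy–Schwarz, $\mathbb E_j|F_j(\zeta)|\le2(1+2BR^2)^{H/2}\le2e^k$. Cauchy's formula then gives $\mathbb E_j|f_i|\le2e^kR^{-i}$. Since $\rho=e^{-3}R\le1$,
$$\mathbb E_j\sum_i|f_i|\rho^i\le e^{-2k}+2e^k\sum_{i>k}e^{-3i}\le2e^{-2k}.$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 3.* We use the universal portfolio bound of Cover and Ordentlich (1996). Each polynomial $\binom Hi\theta^i(1-\theta)^{H-i}$ is at most $1$ on $[0,1]$ and has integral $1/(H+1)$. Hence any nonnegative combination of these polynomials is at most $H+1$ times its integral. It follows that, for all $\xi$ and $\theta$,
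$$\prod_t(1+\theta u_t(\xi))\le Z:=(H+1)\sum_{l=1}^M\int_0^1\prod_t\Bigl(1-v+v\frac{U_l(x_t\mid z_t)}{r_j(x_t\mid z_t)}\Bigr)dv.$$
Each factor has conditional mean at most $1+1/H$. So $\mathbb E_jZ\le e(H+1)M\le e^{2L}$, and Markov's inequality applies. ∎

*Proof of Lemma 4.* Write $w=\sigma+iv$, so that $|v|\le\sigma-0.95$.

First suppose $\sigma\le1.05$ and $u\le-0.9$. Then $|\sigma+u|\le0.15$ and $|v|\le0.1$, so the left side is less than $0.2$. Since $20|w|^2\ge18$ and $20\sigma\le21$, the right side is at least $(17/18)^{21}>0.2$.

Otherwise $u>-0.9$ or $\sigma>1.05$. In both cases, every $s$ between $0$ and $u$ satisfies $\sigma+s>0$ and
$$v^2\le(\sigma-0.95)^2\le(\sigma+s)(\sigma-0.05).\tag{4}$$
This is immediate if $s\ge-0.9$. If $\sigma>1.05$, it follows from $(\sigma-1)(\sigma-0.05)-(\sigma-0.95)^2=0.85\sigma-0.8525>0$.

Let $f(s)=\log|1+s/w|$ and $g(s)=20\sigma\log(1+s/(20|w|^2))$. Both vanish at $0$ and have positive derivatives between $0$ and $u$. Direct differentiation gives
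$$\frac1{f'(s)}-\frac1{g'(s)}=s\Bigl(1-\frac{v^2}{\sigma(\sigma+s)}-\frac1{20\sigma}\Bigr).$$
The factor in parentheses is nonnegative by (4). So $f'\le g'$ for $s\ge0$, and $f'\ge g'$ for $s\le0$. Integrating from $0$ gives $f(u)\le g(u)$. ∎

## B Omitted Proofs in Section 5

*Proof of Theorem 3.* Let $q=\lfloor\sqrt{H/(8d)}\rfloor$ and $k_0=\lfloor10^{-5}dq\rfloor$. For large $C_0$ we have $q\ge10^5$ and $k_0=\Omega(\sqrt{dH})$. Define the grid $\Gamma=\{\frac14+\frac i{2q}:1\le i\le q\}^d$.

**The class.** The parameter is $\xi=(\theta,\sigma)\in\Gamma\times\{\pm1\}$. The states are $0$, $1$, *good* and *bad*, with $s_1=0$. The last two are absorbing. The reward is $1$ at *good* and $0$ elsewhere. At states $0$ and $1$ there are two kinds of action:

- *Probe $i$*, for $i\in[d]$, moves to state $1$ with probability $\theta_i$ and to state $0$ otherwise.
- *Guess $a$*, for $a\in\{\pm1\}$, moves to *good* with probability $\frac12+\frac{a\sigma}4$ and to *bad* otherwise.

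All likelihood ratios are at most $3$, and $M=2q^d\le H^d$.

**The populations.** Let $\beta$ be uniform on $\Gamma$. By Carathéodory's theorem, some distribution $\alpha$ on $\Gamma$ with at most $\binom{k_0+d}d$ atoms has the same moments as $\beta$ up to total degree $k_0$.

Under $\nu_+$, the sign $\sigma$ is uniform, with $\theta\sim\alpha$ if $\sigma=1$ and $\theta\sim\beta$ otherwise. Under $\nu_-$, the roles of $\alpha$ and $\beta$ are exchanged. For fixed $\sigma$, the probability of a transcript with at most $k_0$ probes at states $0$ and $1$ is a polynomial in $\theta$ of degree at most $k_0$. Such a transcript is therefore equally likely under $\nu_+$ and $\nu_-$.

**A good policy for each population.** Probe each coordinate $q^2$ times, obtaining empirical means $\widehat\theta$. Since $\mathbb E\|\widehat\theta-\theta\|_1\le d/(2q)$, we have $\|\widehat\theta-\theta\|_1\le10d/q$ with probability at least $0.95$. Declare "$\alpha$" if $\widehat\theta$ is within $10d/q$ of an atom of $\alpha$.

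Under $\alpha$, this test errs with probability at most $0.05$. Under $\beta$, it errs only if the estimate is inaccurate or if $\theta$ is within $40d$ grid steps of an atom of $\alpha$. An $\ell^1$ ball of radius $40d$ in $\mathbb Z^d$ has at most $2^d\binom{41d}d\le(82e)^d$ points. So the second event has probability at most
$$\binom{k_0+d}d\Bigl(\frac{82e}q\Bigr)^d\le\Bigl(\frac{82e^2(k_0+d)}{dq}\Bigr)^d\le0.05.$$
A policy that knows the population can thus guess $\sigma$ correctly with probability at least $0.9$, using $dq^2+1\le H/7$ steps. It reaches *good* with probability at least $0.7$, so its value is at least $0.6H$.

**No policy is good for both.** Under $(\nu_++\nu_-)/2$, the sign $\sigma$ is uniform and independent of $\theta$. Any guess then leads to *good* with probability $1/2$, so every policy has value at most $H/2$. Consequently its gaps under $\nu_+$ and $\nu_-$ sum to at least $H/5$. Gaps are nonnegative. So if the two data laws have total variation distance $t$, one of the two expected gaps is at least $(1-t)H/10$.

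For part 1, $t=0$ whenever $k\le k_0$.

For part 2, let $\mu$ spread mass $1/H$ uniformly over the $2d$ probing pairs at states $0$ and $1$, and spread the rest uniformly over the other pairs. A group of size at most $H$ contains more than $k_0$ such probes with probability at most $\binom H{k_0+1}H^{-k_0-1}\le1/(k_0+1)!$. Thus $t\le1/2$ whenever $N\le k_0!$. Finally, $\log(k_0!)=\Omega(\sqrt{dH}\log H)$ for large $C_0$. ∎

## C Omitted Proofs in Section 6

The *weight* of a polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative. We use three standard facts.

- **(F1)** (Bernstein's growth inequality and Cauchy's formula.) A polynomial of degree $m$ bounded by $1$ in absolute value on $[0,1]$ has weight at most $12^m$.
- **(F2)** (Sachdeva and Vishnoi, 2014.) For $T>0$ and $\gamma\in(0,1/2]$, the function $e^{-t}$ is within $\gamma$ on $[0,T]$ of a polynomial of degree $O(\sqrt{T\log(1/\gamma)}+\log(1/\gamma))$.
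- **(F3)** (Jackson's theorem.) A $\Lambda$-Lipschitz function on $[-1,1]$ is within $O(\Lambda/m)$ of a polynomial of degree $m$. If the function is even, the polynomial can be taken even.

### C.1 Short Episodes

*Proof of Theorem 4.* Constants in this proof may depend on $B$. Replace $U_j$ by $\sup_{\xi\in\Xi_j}p_\xi$. Then $r_j\ge c/2$ and $p_\xi/r_j\in[1/B,2B]$ for all $\xi$ and $j$.

**Writing a trajectory in terms of loops.** Fix an action $a_0$. For a positive kernel $p$, define
$$g(s)=p(s\mid s_1,a_0),\qquad K(s)=g(s)\,p(s_1\mid s,a_0),\qquad J(s,a,s')=g(s)\,p(s'\mid s,a)\,p(s_1\mid s',a_0).$$
Each of $g(s_1)$, $K(s)$ and $J(s,a,s')$ is the probability, given its actions, of a loop at $s_1$ of length at most three. For a trajectory $\tau=(s_1,a_1,\dots,s_{H+1})$, telescoping gives
$$p(\tau)=\frac{g(s_{H+1})}{g(s_1)}\prod_{t=1}^H\frac{J(s_t,a_t,s_{t+1})}{K(s_{t+1})}.$$
Apply this identity to $p_\xi$ and to $r=r_{j(\tau)}$, with $j(\tau)$ as in Lemma 1. We obtain
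$$\frac{p_\xi(\tau)}{r(\tau)}=\omega_0e^{X},\qquad X=\sum_{i=1}^{2H+1}\pm\log\omega_i.$$
Here $\omega_0\in[1/B,2B]$ is the ratio of the two values of $g(s_{H+1})$. Every other $\omega_i$ is a ratio of loop probabilities and lies in $[1/B_1,B_1]$, where $B_1=8B^3$. By (2), $X\le1+\log B$.

**Polynomial approximation.** Truncate the series $\log\omega=\log B_1-\sum_{i\ge1}(1-\omega/B_1)^i/i$ at degree $m_1=O(\log(H/\epsilon))$. This gives a polynomial $\widetilde X$ in the loop ratios, of degree $m_1$ and weight $(H/\epsilon)^{O(1)}$, with $|\widetilde X-X|\le\epsilon/30$.

By (F2) and $L\le H$, there is a polynomial $E$ of degree $m_2=O(\sqrt{HL})$ within $\epsilon/(16BM)$ of the exponential function on $[-3H\log B_1-1,\ 2+\log B]$. Put $G_\tau(\xi)=\omega_0E(\widetilde X)$. Then
$$|p_\xi(\tau)-r(\tau)G_\tau(\xi)|\le(e^{\epsilon/30}-1)\,p_\xi(\tau)+\frac{\epsilon}{8M}\,r(\tau).$$
For a policy $\pi$, let $\pi(\tau)$ be the product of its action probabilities along $\tau$. We have $\sum_\tau\pi(\tau)p_\xi(\tau)=1$ and $\sum_\tau\pi(\tau)r_{j(\tau)}(\tau)\le M$. The total approximation error is therefore at most $\epsilon/4$ for each $\xi$. It follows that the two trajectory laws are at $L^1$ distance at most
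$$\frac\epsilon2+M\max_\tau\Bigl|\int G_\tau\,d\delta\Bigr|.\tag{5}$$

**Reading the monomials from episodes.** Choose $C_B$ so that $n\ge3m_1m_2+1$. Each monomial of $G_\tau$ is $\omega_0$ times at most $m_1m_2$ loop ratios. Concatenate these loops and append the step from $s_1$ to $s_{H+1}$. The monomial then equals $p_\xi(\tau')/r(\tau')$ for a path $\tau'$ from $s_1$ of length at most $n$. Its integral against $\delta$ has absolute value at most $(2/(bc))^n\|Q_\nu^{(n)}-Q_{\nu'}^{(n)}\|_1$.

By (F1), $G_\tau$ has weight $e^{O(n)}$. Also $M\le e^L=e^{O(n)}$. So for large $C'_B$, the second term of (5) is at most $\epsilon/2$. ∎

### C.2 Arbitrary Simulators

Write $h^2(P,W)=\sum_x(\sqrt{P(x)}-\sqrt{W(x)})^2$. We first construct a polynomial that detects which members of a finite class are close to a given distribution. The construction combines dyadic quantization of Hellinger distance, as in Pensia et al. (2024), with the isolation method of Valiant and Vazirani (1986) and Aspnes et al. (1994).

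**Lemma 5 (Localization).** *Let $L$ exceed a sufficiently large universal constant, and suppose $M,H\le e^L$ and $L^5\le H$. Let $W,P_1,\dots,P_M$ be distributions on a finite set. There is a polynomial $\varphi(P)$ in the probabilities $P(E)$ of events, with degree $O(\sqrt HL^{9.5})$ and weight $\exp(O(\sqrt HL^{9.5}))$, such that for every $i$:*

1. *$|\varphi(P_i)|\le e^{O(L^4)}$;*
2. *$|\varphi(P_i)-1|\le e^{-L^8}$ if $Hh^2(P_i,W)\le L^5$;*
3. *$|\varphi(P_i)|\le e^{-L^8}$ if $Hh^2(P_i,W)>100L^6$.*

*Proof.* Call $P_i$ *near* in case 2 and *far* in case 3. Put $\rho^2=L^5/H$ and $v_E(P)=|\sqrt{P(E)}-\sqrt{W(E)}|$. The reverse triangle inequality gives $v_E(P)\le h(P,W)$.

**A witness for each far distribution.** Suppose $v_E(P)<2\rho$ for every event $E$. For $m\ge0$, let
$$A_m=\{x:\ P(x)>W(x),\ \ 2^{-m-1}<1-\sqrt{W(x)/P(x)}\le2^{-m}\}.$$
The contribution of $A_m$ to $h^2(P,W)$ is at most $4^{-m}P(A_m)\le4v_{A_m}(P)^2\le16\rho^2$. The sets with $m>\log_4H$ contribute at most $1/H\le\rho^2$ in total. Treating $\{W>P\}$ symmetrically, we get $h^2(P,W)\le100L\rho^2$. Hence each far $P_i$ has an event $E_i$ with $v_{E_i}(P_i)\ge2\rho$.

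**Polynomial tests.** Let $\ell=\lceil2L\rceil$, $\gamma=e^{-2L^8}$ and $\rho_m=\rho(1+m/\ell)$. For each far $i$ and $1\le m\le\ell$, we construct a polynomial $b_{i,m}$ in $P(E_i)$ that maps $[0,1]$ into $[0,1]$ and satisfies
$$b_{i,m}\le\gamma\ \text{ if }v_{E_i}(P)\le\rho_{m-1},\qquad b_{i,m}\ge1-\gamma\ \text{ if }v_{E_i}(P)\ge\rho_m.$$
Write $P(E_i)=t^2$, so that $v_{E_i}$ is an even $1$-Lipschitz function of $t\in[-1,1]$. Compose it with the ramp that rises from $0.1$ at $\rho_{m-1}$ to $0.9$ at $\rho_m$ and is constant elsewhere. By (F3), the result is within $0.1$ of a polynomial in $t^2$ of degree $O(\ell/\rho)$. Now compose with the polynomial $s\mapsto\Pr(\mathrm{Bin}(n,s)>n/2)$, where $n=O(L^8)$. Hoeffding's inequality gives the required bounds, and the degree is $O(\sqrt HL^{6.5})$.

**Isolating one test.** Fix a far $P$, and let $N_m$ be the number of far indices $i$ with $v_{E_i}(P)\ge\rho_m$. Since $1\le N_\ell\le N_0\le2^\ell$, some $m\in[\ell]$ satisfies $N_{m-1}\le2N_m$. Choose $s\in[\ell+1]$ with $2N_{m-1}\le2^s<4N_{m-1}$.

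Form a random set $I$ by including each far index independently with probability $2^{-s}$. Say that $I$ *isolates* $P$ if it contains exactly one of the indices counted by $N_{m-1}$, and that index is also counted by $N_m$. This has probability
$$N_m2^{-s}(1-2^{-s})^{N_{m-1}-1}\ge1/16.$$
Draw $16\ell$ independent sets for each $s\in[\ell+1]$. A given far $P$ is isolated by none of them with probability at most $e^{-\ell}<1/M$. So some fixed list $\mathcal I$ of $16\ell(\ell+1)$ sets contains an isolating set for every far $P$. Define
$$\varphi=\prod_{m=1}^\ell\prod_{I\in\mathcal I}\Bigl(1-\sum_{i\in I}b_{i,m}\Bigr).$$

There are $O(L^3)$ factors, each at most $M$ in absolute value, which proves claim 1. At a near distribution every factor lies in $[1-M\gamma,1]$, which proves claim 2. At a far distribution some factor is at most $M\gamma$ in absolute value, which proves claim 3. The degree bound follows by counting factors, and the weight bound follows from (F1). ∎

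*Proof of Theorem 5.* The implication for one value of $k$ gives it for all larger values. By decreasing $\epsilon$ and enlarging $C$, we may therefore assume that $L$ exceeds any fixed constant, and prove the implication for $k=\lceil\sqrt HL^{10}\rceil$. If $L^5>H$, then $k\ge H$ and there is nothing to prove.

Use the notation of Section 4.2, with the $M$ simulators themselves as the reference kernels $r_j$. Let $y=\prod_ty_t$. On the event $j(\tau)=j$, we have $y(\xi)\le1$ for all $\xi$. As in Lemma 1, the $L^1$ distance equals
$$\sum_j\mathbb E_j\Bigl[\mathbf 1\{j(\tau)=j\}\Bigl|\int y\,d\delta\Bigr|\Bigr].\tag{6}$$

Fix $j$. For a transcript $\tau$, define distributions on $[H]\times\mathcal S$ by $P_\xi(t,x)=p_\xi(x\mid z_t)/H$ and $W(t,x)=r_j(x\mid z_t)/H$. With $h_t^2=h^2(p_\xi(\cdot\mid z_t),r_j(\cdot\mid z_t))$, put
$$\Delta=Hh^2(P_\xi,W)=\sum_th_t^2.$$
Let $\varphi_\tau(\xi)$ be the polynomial of Lemma 5 evaluated at $P_\xi$. We approximate $y$ by $\varphi_\tau Y$, where
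$$Y(\xi)=\sum_{|T|\le m}\prod_{t\in T}u_t(\xi),\qquad m=\lceil4000L^6\rceil.$$

**Three estimates.** Fix $\xi$. The conditional mean of $\sqrt{y_t}$ is $1-h_t^2/2$, so $\mathbb E_j[\sqrt y\,e^{\Delta/2}]\le1$. The conditional mean of $|u_t|$ is at most $2$. Therefore
$$\mathbb E_j\bigl[\sqrt y\,\mathbf 1\{\Delta>L^5\}\bigr]\le e^{-L^5/2},\qquad\mathbb E_j|Y|\le(2H+1)^m=e^{O(L^7)}.\tag{7}$$

For $|\zeta|=2$, we have
$$|1+\zeta u_t|\le1+u_t\operatorname{Re}\zeta+18(\sqrt{y_t}-1)^2.$$
For $y_t\le4$, this follows from $|1+w|\le1+\operatorname{Re}w+|w|^2/2$. For $y_t>4$, it follows from $|1+w|\le1+\operatorname{Re}w+2|w|$.

The conditional mean of $-u_t$ is the mass of $p_\xi(\cdot\mid z_t)$ outside the support of $r_j(\cdot\mid z_t)$, which is at most $h_t^2$. So $|1+\zeta u_t|$ has conditional mean at most $e^{20h_t^2}$, and $\mathbb E_j[e^{-20\Delta}\prod_t|1+\zeta u_t|]\le1$. Applying Cauchy's formula to the coefficients of degree above $m$ gives
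$$\mathbb E_j\bigl[|y-Y|\,\mathbf 1\{\Delta\le100L^6\}\bigr]\le2^{-m}e^{2000L^6}\le e^{-L^6}.\tag{8}$$

**Approximation error.** Suppose $y\le1$, and consider separately the cases $\Delta\le L^5$, $L^5<\Delta\le100L^6$ and $\Delta>100L^6$. Lemma 5 gives
$$|y-\varphi_\tau Y|\le e^{O(L^4)}\Bigl(|y-Y|\,\mathbf 1\{\Delta\le100L^6\}+\sqrt y\,\mathbf 1\{\Delta>L^5\}\Bigr)+e^{-L^8}(1+|Y|).$$
By (7) and (8), the right side has expectation at most $e^{-L}\le\epsilon/(4M)$ for large $L$. Hence (6) is at most
$$\frac\epsilon2+\sum_j\mathbb E_j\Bigl|\int\varphi_\tau Y\,d\delta\Bigr|.\tag{9}$$

**Realizing the approximation with $k$ queries.** As a polynomial in the $y_t$, the function $Y$ is multilinear, with degree at most $m$ and weight at most $(2H+1)^m$. For each monomial $\prod_{t\in T}y_t$, generate $\tau$ by the experiment used for (3). On the support of $\mathbb P_j$, its law has density $\prod_{t\in T}y_t(\xi)$.

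Next draw $\deg\varphi_\tau$ fresh samples from $P_\xi$, each by querying $z_t$ at a uniformly random $t$. Products of indicators on distinct samples give an unbiased estimate of $\varphi_\tau(\xi)$, bounded by the weight of $\varphi_\tau$. For large $L$, the whole experiment uses at most $k$ queries. Multiply its output by the sign of $\int\varphi_\tau\prod_{t\in T}y_t\,d\delta$, and set the output to zero off the support of $\mathbb P_j$. Comparing expected outputs under $\nu$ and $\nu'$ shows that
$$\mathbb E_j\Bigl|\int\varphi_\tau\prod_{t\in T}y_t\,d\delta\Bigr|\le e^{O(\sqrt HL^{9.5})}D_k(\nu,\nu').$$
The sum in (9) is therefore at most
$$M(2H+1)^me^{O(\sqrt HL^{9.5})}D_k\le e^kD_k\le\epsilon/2.$$
Thus $D_H(\nu,\nu')\le\epsilon$. ∎
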